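# Sharp Iteration Counts for Two-Term Conjugate Gradient Methods with Small Step-Length Errors on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Liao conjugacy condition was designed to compensate for inexact line searches without lengthening the conjugate gradient recurrence. This paper asks how much compensation any such condition can provide. Consider strictly convex quadratics in $n\ge3$ variables with condition number at most $\sigma^{-v}$, worst-case relative step-length errors of size $\sigma$, and a required relative accuracy $\sigma^u$. For fixed $n$ and $u,v>0$, and for all sufficiently small $\sigma$, every two-term method needs at least $nu/2+n(n-2)v/8$ iterations in the worst case. A method that knows the eigenvalues and chooses its own target step-lengths attains the leading terms $nu/2+n^2v/8$. Under the strong Wolfe line search the bound is attained up to constant factors and an additive term $O(n)$.

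**Key Words.** Conjugate gradient, Conjugacy condition, Inexact line search, Quadratic termination, Lower bound.

**AMS Classification.** 65K, 90C.

## 1. Introduction

We consider the minimization of a strictly convex quadratic function,

$$f(x)=\tfrac12(x-x^*)^TH(x-x^*),\qquad x\in R^n, \tag{1.1}$$

by an iteration of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $d_0=0$. With exact line searches, the method of Hestenes and Stiefel (HS) [12] finds $x^*$ in at most $n$ iterations, whatever the condition number of $H$.

In [9], Dai and Liao observe that the error of one line search remains in all later iterates if the later directions are conjugate to the direction searched. They keep the form (1.2) and replace conjugacy by

$$d_k^Ty_{k-1}=-t\,g_k^Ts_{k-1}, \tag{1.3}$$

where $y_{k-1}=g_k-g_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$. Many choices of $t$ have since been proposed (see [8], [11], and the survey [3]). After an inexact line search, every real $\beta_k$ arises from (1.3) for some real $t$. Hence the following question covers all conjugacy conditions at once. *If $\beta_k$ is chosen in the best possible way, how much of quadratic termination survives the line search errors?*

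The effect of perturbations has been studied for particular formulas. Crowder and Wolfe [7] and Powell [14] show that a wrong initial direction can reduce the classical method to linear convergence. Greenbaum [10] explains its delay under rounding errors, and Sinha [15] bounds the precision it needs to reach a given backward error in $n$ steps. These results leave open whether another $\beta_k$ could repair the damage. The usual Krylov subspace lower bounds do not decide this, since they are void after $n$ iterations.

With a longer recurrence, repair is possible. In [13], Nazareth retains termination by means of a three-term recurrence and a final correction. In [2], Ansari-Önnestam and Forsgren use curvature information on two vectors to generate the Newton direction after at most $n$ arbitrary steps. If each line search has relative error at most $\sigma$, their method reaches relative accuracy $\sigma^u$ in $n+\lceil u\rceil$ iterations, for every condition number.

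The purpose of this paper is to find the corresponding count for (1.2). Let $N$ be the number of iterations that the best two-term method needs to guarantee accuracy $\sigma^u$ when the condition number is at most $\sigma^{-v}$. For fixed $n\ge3$ and $u,v>0$, and for all sufficiently small $\sigma$, we prove that

$$\frac n2\,u+\frac{n(n-2)}8\,v\ \le\ N\ \le\ \frac n2\,u+\frac{n(n+8)}8\,v+n+4. \tag{1.4}$$

Thus the accuracy term is multiplied by $n/2$, and the condition number enters with a coefficient that is *quadratic* in the dimension. The model is defined in Section 2, where the upper bounds are also derived. The lower bound is proved in Section 3. The last section shows by an example that the coefficient $n/2$ can be attained under the strong Wolfe line search.

## 2. Two-Term Methods and Their Resulting Upper Bounds

Fix $0<\sigma<1$. At iteration $j$, a *two-term method* chooses real numbers $\mu_j,\beta_j,\bar\alpha_j$, and the step is made with

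$$d_j=-\mu_jg_j+\beta_jd_{j-1},\qquad \alpha_j=(1-\sigma\xi_j)\bar\alpha_j,\qquad |\xi_j|\le1. \tag{2.1}$$

The choice may depend in any way on $f$, $x_1$, $\sigma$, and the earlier errors $\xi_1,\dots,\xi_{j-1}$. The directions in (2.1) are those of Yuan and Stoer [16]. They include (1.2), restarts, and the repetition of a direction ($\mu_j=0$), which is the limit $t\to\infty$ of (1.3).

We speak of a *line search method* if $\bar\alpha_j$ is always the exact minimizer along $d_j$. The sign of $d_j$ is then immaterial and may be taken downhill. Every step satisfying the strong Wolfe conditions

$$f(x_{j+1})-f(x_j)\le\delta\alpha_jg_j^Td_j,\qquad |g_{j+1}^Td_j|\le-\sigma g_j^Td_j$$

has the form (2.1). Conversely, if $\delta\le1/2$, every $\xi_j\in[0,1]$ gives such a step. Our upper bounds allow all $|\xi_j|\le1$, and our lower bounds use only $\xi_j\in[0,1]$.

Define polynomials by $r_0=1$, $p_0=0$, and

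$$p_j=\mu_jr_{j-1}+\beta_jp_{j-1},\qquad r_j=r_{j-1}-\alpha_j\lambda p_j. \tag{2.2}$$

Then $d_j=-p_j(H)g_1$ and $x_{j+1}-x^*=r_j(H)(x_1-x^*)$. With $\|x\|_H^2=x^THx$, the relative error after $k$ iterations is

$$e_k=\|x_{k+1}-x^*\|_H\,/\,\|x_1-x^*\|_H.$$

Let $N(n,\kappa,\varepsilon,\sigma)$ be the least $k$ such that, for every function (1.1) with condition number at most $\kappa$ and every $x_1\neq x^*$, some two-term method guarantees $e_k\le\varepsilon$. Define $N_W$ in the same way for line search methods. Clearly $N\le N_W$.

The upper bound for $N$ rests on the fact that one line can serve two eigenvalues.

**Lemma 2.1.** *Let $0<a\le b$ and let $M\ge1$ be an integer. There is a block of $M+1$ iterations that multiplies the error vector by $Q(H)$, where*

$$|Q(a)|,\ |Q(b)|\le\sigma^M,\qquad |Q(\lambda)|\le(1+2\sigma^M)\max\{1,\lambda/a\}\max\{1,\lambda/b\}\quad(\lambda>0). \tag{2.3}$$

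*Proof.* Restart with target step-length $1/(2b)$. The actual step-length $\alpha$ lies in $(0,1/b)$. Next take $\mu=1$ and

$$\beta=-(1-a\alpha)(1-b\alpha). \tag{2.4}$$

By (2.2), the step-length $1/(ab\alpha)$ along the new direction would give the polynomial $(1-\lambda/a)(1-\lambda/b)$. Aim at this point $M$ times, keeping the direction. Each attempt multiplies the remaining displacement by $\sigma\xi_j$. Hence

$$Q=(1-\theta)(1-\lambda/a)(1-\lambda/b)+\theta(1-\alpha\lambda),\qquad|\theta|\le\sigma^M,$$

which implies (2.3). $\square$

If $a$ and $b$ are the only eigenvalues, the direction given by (2.4) is parallel to the Newton direction and satisfies (1.3) with $t=ab\alpha$.

**Theorem 2.2.** *For $n\ge3$, $\kappa\ge1$, and $\varepsilon,\sigma\in(0,1)$, we have that*

$$N\le\frac{\frac n2\log(4n/\varepsilon)+\frac{n(n+8)}8\log\kappa}{\log(1/\sigma)}+n+3. \tag{2.5}$$

*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues, and put $\Gamma_i=\prod_{j<i}\lambda_i/\lambda_j$. The $\Gamma_i$ are nondecreasing, $\Gamma_n\le\kappa^n$, and

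$$\prod_i\Gamma_i=\prod_{l<n}(\lambda_{l+1}/\lambda_l)^{l(n-l)}\le\kappa^{n^2/4}. \tag{2.6}$$

If $n$ is even, apply Lemma 2.1 to each pair $(\lambda_{2j-1},\lambda_{2j})$, with the least $M$ such that $\sigma^M\le\varepsilon/(4n\Gamma_{2j})$. If $n$ is odd, do this for the first $n-3$ eigenvalues. Then treat all three pairs formed from the last three, with the least $M$ such that $\sigma^{2M}\le\varepsilon/(4n\Gamma_n)$.

At $\lambda_i$, the blocks containing the index $i$ contribute a factor of modulus at most $\varepsilon/(4n\Gamma_i)$. Each index $j<i$ occurs at most once in the other blocks, so these contribute at most

$$\Gamma_i\,(1+1/(2n))^{n/2}(1+n^{-1/2})^3\le4n\Gamma_i.$$

The final error is therefore at most $\varepsilon$.

Using $\Gamma_{2j}^2\le\Gamma_{2j}\Gamma_{2j+1}$ for $2j<n$, we see that the numbers $M\log(1/\sigma)$, before rounding, sum to at most

$$\frac n2\log(4n/\varepsilon)+\frac12\sum_i\log\Gamma_i+\log\Gamma_n.$$

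There are at most $(n+3)/2$ blocks, and the restart and the rounding add at most two iterations to each. Now (2.5) follows from (2.6). $\square$

For line search methods, the same order is obtained without knowing the eigenvalues.

**Theorem 2.3.** *For $n\geq1$, $\kappa\ge1$, and $\varepsilon,\sigma\in(0,1)$, we have that*

$$N_W\le n\left\lceil\frac{\log(1/\varepsilon)+(n-1)\log(6\kappa)}{\log(1/\sigma)}\right\rceil. \tag{2.7}$$

*Proof.* Use the HS directions and search $M$ times along each. If a new direction vanishes, keep the old one. Scale so that $I\preceq H\preceq\kappa I$, and use the variable $z=H^{1/2}(x-x^*)$, with $\|z_1\|=1$.

Let $w$ be the previous unit direction, with $w=0$ initially. One iteration of the exact method is

$$\zeta=(I-ww^T)Hz,\qquad w_+=\zeta/\|\zeta\|,\qquad z_+=(I-w_+w_+^T)z.$$

Here $w^Tz=0$, so $z^T\zeta\ge\|z\|^2$ and $\|\zeta\|\ge\|z\|$. Mark the quantities of the inexact method by tildes. They obey the same formulas, except for an additional term of norm at most $\sigma^M$ in $\tilde z_+$.

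Put $E=\max\{\|\tilde z-z\|,\ \|z\|\,\|\tilde w-w\|\}$. Since $\|\tilde w\tilde w^T-ww^T\|\le\|\tilde w-w\|$, we have $\|\tilde\zeta-\zeta\|\le2\kappa E$. Hence

$$\|z\|\,\|\tilde w_+-w_+\|\le2\|z\|\,\|\tilde\zeta-\zeta\|/\|\zeta\|\le4\kappa E,$$

and this also holds if $\tilde\zeta=0$. It follows that $E_+\le5\kappa E+\sigma^M$. The exact method reaches $z=0$ within $n$ iterations, and at that point $\|\tilde z\|\le(6\kappa)^{n-1}\sigma^M$. Later searches do not increase the error, so (2.7) holds. $\square$

## 3. Lower Bound Analysis

The polynomials $r_j$ are orthogonal with respect to a linear functional. Its moment of order $2j-2$ is fixed by $\beta_j$, and its moment of order $2j-1$ by $\alpha_j$. A small final error forces zeros of $r_k$ close to the eigenvalues, and this restricts how the moments can vary. We show that, on a logarithmic scale, essentially half of the restriction falls on the odd moments, which the method cannot control exactly.

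The argument is carried out over a valued field and then transferred to the real numbers. Until the end of Lemma 3.4, $|\cdot|$ denotes the absolute value in the following assumption.

**Assumption 3.1.**

(i) *$K$ is an algebraically closed field with an absolute value satisfying $|y+z|\le\max\{|y|,|z|\}$. It has derivations $\partial_1,\dots,\partial_k$ such that $|\partial_jy|\le|y|$ for all $y\in K$.*

(ii) *$Z\subset K$ is a finite set containing $0$. Every $z\in Z$ satisfies $|z|\le1$ and $\partial_jz=0$ for all $j$.*

(iii) *The polynomials $r_j$ are given by (2.2), with $\mu_j=1$ and nonzero $\alpha_j,\beta_j\in K$. For some nonzero $\sigma\in K$,*

$$\partial_j\alpha_i=0\ \ (i<j),\qquad\partial_j\beta_i=0\ \ (i\le j),\qquad|\partial_j\alpha_j|=|\sigma\alpha_j|.$$

A derivation $\partial$ acts on $K[\lambda]$ through the coefficients. For a linear functional $\mathcal M$ on $K[\lambda]$, the formula

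$$(\partial\mathcal M)(h)=\partial(\mathcal M(h))-\mathcal M(\partial h)$$

defines another $K$-linear functional.

By a *disc* we mean a set $D=\{z:|z-c|\le\rho\}$ with $c\in Z$ and $\rho\in|K\setminus\{0\}|$. Its Gauss norm is

$$\Big\|\sum_ia_i(\lambda-c)^i\Big\|_D=\max_i|a_i|\rho^i.$$

This norm is multiplicative. Since $\partial_jc=0$, it satisfies $\|\partial_jh\|_D\le\|h\|_D$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Let $P$ be monic of degree $m\geq1$, with all zeros in a disc $D$ of radius $\rho$. Let $\mathcal M$ vanish on the multiples of $P$, and suppose that $\Delta_D=\det(\mathcal M(\lambda^{i+l}))_{0\le i,l<m}\ne0$. Then there are monic polynomials $f_e$ of degree $e=0,\dots,2m$, with all zeros in $D$, and numbers $b_0,\dots,b_{2m-1}>0$, $b_{2m}=0$, such that*

$$|(\partial_j\mathcal M)(f_eh)|\le b_e\|h\|_D\quad\text{for all }j\text{ and }h, \tag{3.1}$$

$$b_{e+1}\le\rho b_e,\quad\text{with equality for even }e<2m, \tag{3.2}$$

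$$\prod_{e<2m}b_e=|\Delta_D|^2\rho^m. \tag{3.3}$$

*Proof.* Define the seminorm

$$\omega(F)=\max_{0\le l<m}|\mathcal M(F(\lambda-c)^l)|\rho^{-l}.$$

Since $\|P\|_D=\rho^m$, reduction modulo $P$ does not increase the Gauss norm. Thus

$$|\mathcal M(Fh)|\le\omega(F)\|h\|_D,\qquad\omega(Fh)\le\omega(F)\|h\|_D. \tag{3.4}$$

Choose $y\in K$ with $|y|=\rho$, and apply Gaussian elimination to the matrix $(\mathcal M((\lambda-c)^{i+l})y^{-l})_{0\le i,l<m}$. Take the rows in their natural order, and use a largest entry of each row as its pivot. The resulting rows correspond to monic polynomials $\pi_i$ of degree $i$, and

$$\prod_{i<m}\omega(\pi_i)\rho^i=|\Delta_D|. \tag{3.5}$$

Moreover $\omega(\sum a_i\pi_i)=\max|a_i|\omega(\pi_i)$, as is seen from the pivot column of the first index attaining the maximum. So $\pi_i$ minimizes $\omega$ among monic polynomials of degree $i$, and the minimum is positive.

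All zeros of $\pi_i$ lie in $D$. Indeed, suppose that $\pi_i=(\lambda-z)F$ with $|z-c|>\rho$. By (3.4), $\omega((\lambda-c)F)<|z-c|\omega(F)$. The right-hand side then equals $\omega(\pi_i)$, which contradicts minimality. Hence $\|\pi_i\|_D=\rho^i$.

Put $\pi_m=P$, so that $\omega(\pi_m)=0$. Minimality and (3.4) give $\omega(\pi_{i+1})\le\rho\,\omega(\pi_i)$ for $i<m$. Define

$$f_{2i}=\pi_i^2,\qquad f_{2i+1}=(\lambda-c)\pi_i^2,\qquad b_{2i}=\omega(\pi_i)\rho^i,\qquad b_{2i+1}=\rho b_{2i}.$$

Then (3.2) holds, and (3.3) follows from (3.5). Finally,

$$(\partial_j\mathcal M)(\pi_i^2h)=\partial_j\big(\mathcal M(\pi_i\cdot\pi_ih)\big)-\mathcal M\big(\pi_i\,(2h\,\partial_j\pi_i+\pi_i\,\partial_jh)\big).$$

By (3.4), both terms have absolute value at most $b_{2i}\|h\|_D$. This proves (3.1) for even $e$, and replacing $h$ by $(\lambda-c)h$ proves it for odd $e$. $\square$

We next merge the sequences of several discs by a greedy ordering, in the manner of Leja points and of Bhargava's $P$-orderings [5]. Consider finitely many distinct discs $D$, each with numbers $b_{D,0},\dots,b_{D,2m_D}$ as in Lemma 3.2, and let $\sum m_D=k$. For $D\ne E$, put

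$$\tau_{DE}=\max\{\rho_D,\rho_E,|c_D-c_E|\}.$$

Give each disc a counter $e_D$, initially zero, and the *score*

$$b_{D,e_D}\prod_{E\ne D}\tau_{DE}^{\,e_E}. \tag{3.6}$$

At each time $l=0,\dots,2k-1$, let $B_l$ be the largest score, pick a disc attaining it, and increase its counter by one. Ties are broken by a fixed order in which larger radii come first. Every $B_l$ is positive, and each $D$ is picked exactly $2m_D$ times.

**Lemma 3.3.** *The numbers $B_l$ satisfy*

$$\prod_{j=1}^kB_{2j-1}^2\le\prod_D\Big(\max\{1,\rho_D\}^{m_D}\prod_{e<2m_D}b_{D,e}\Big)\prod_{\{D,E\}}\tau_{DE}^{\,4m_Dm_E}, \tag{3.7}$$

*where the last product is over unordered pairs of distinct discs.*

*Proof.* Each pair consisting of a pick of $D$ and a pick of $E\neq D$ contributes one factor $\tau_{DE}$ to $\prod_lB_l$. Hence it suffices to prove that

$$\prod_{j=1}^k\frac{B_{2j-1}}{B_{2j-2}}\le\prod_D\max\{1,\rho_D\}^{m_D}. \tag{3.8}$$

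We use induction on the number of discs of radius greater than one. If there are none, all $\tau_{DE}\le1$. By (3.2) no score ever increases, and (3.8) follows.

Otherwise let $D$ have the largest radius $\rho>1$. This disc is unique, and $\tau_{DE}=\rho$ for every $E\neq D$. When $D$ is picked with an even counter, all scores are multiplied by exactly $\rho$, so $D$ is picked again. Thus its picks come in $m_D$ consecutive pairs. The other discs are picked in the same order as if $D$ were deleted, and at times of the same parity.

Consider a pair at times $l,l+1$. It satisfies $B_{l+1}=\rho B_l$, and it multiplies the values of all later picks of other discs by $\rho^2$.

If $l$ is even, the pair contributes $\rho$ to the left-hand side of (3.8). The later picks of other discs are equally divided between odd and even times, so their factors cancel.

If $l$ is odd, the pair contributes $\rho^{-1}$. The later picks of other discs include one more odd time than even times, and contribute $\rho^2$.

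In both cases the net factor is $\rho$. Deleting $D$ therefore divides both sides of (3.8) by $\rho^{m_D}$, which completes the induction. $\square$

**Lemma 3.4.** *Suppose that Assumption 3.1 holds. For each zero $\nu$ of $r_k$, let $\rho_\nu=\min_{z\in Z}|\nu-z|$. Then, counting the zeros with multiplicity,*

$$|\sigma|^{2k}\le\prod_\nu\frac{\rho_\nu\max\{1,|\nu|\}}{|\nu|^2}. \tag{3.9}$$

*Proof.* By (2.2) and Assumption 3.1(iii),

$$\partial_jr_j=(\partial_j\alpha_j/\alpha_j)(r_j-r_{j-1}). \tag{3.10}$$

If $r_j(z)=0$ for some $z\in Z$, then (3.10) gives $r_{j-1}(z)=0$. Since $r_0=1$, this is impossible, and all $\rho_\nu$ are positive.

We use the functional of Favard's theorem [6]. Define $\mathcal L$ by $\mathcal L(1)=1$, $\mathcal L(r_j)=0$ for $0<j<k$, and $\mathcal L(r_kh)=0$ for all $h$. For $0<j<k$, (2.2) gives

$$\lambda r_j=\frac{r_j-r_{j+1}}{\alpha_{j+1}}+\frac{\beta_{j+1}}{\alpha_j}(r_j-r_{j-1}).$$

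By induction, $\mathcal L(\lambda^ir_j)=0$ for $i<j\le k$, and

$$\eta_j:=\mathcal L(r_j^2)=\beta_2\cdots\beta_{j+1}\ne0\qquad(0\le j<k).$$

The leading coefficient of $r_j$ is $\pm A_j$, where $A_j=\alpha_1\cdots\alpha_j$. Hence

$$\Delta:=\det(\mathcal L(\lambda^{i+l}))_{0\le i,l<k}=\prod_{j<k}\eta_j/A_j^2\ne0,\qquad\prod_\nu|\nu|=1/|A_k|.$$

The polynomials $r_0^2,r_0r_1,r_1^2,\dots,r_{j-1}^2$ have degrees $0,\dots,2j-2$. Their coefficients and their $\mathcal L$-values are annihilated by $\partial_j$. So $\partial_j\mathcal L$ vanishes on all polynomials of degree at most $2j-2$. By (3.10),

$$(\partial_j\mathcal L)(r_{j-1}r_j)=(\partial_j\alpha_j/\alpha_j)\,\eta_{j-1}.$$

Consequently, for *any* monic polynomials $F_{2j-1}$ of degree $2j-1$,

$$\prod_{j=1}^k|(\partial_j\mathcal L)(F_{2j-1})|=\prod_{j=1}^k\frac{|\sigma\eta_{j-1}|}{|A_{j-1}A_j|}=|\sigma|^k|\Delta|\prod_\nu|\nu|. \tag{3.11}$$

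We now choose these polynomials. Assign to each zero $\nu$ the set $\{z:|z-\nu|\le\rho_\nu\}$. It is a disc centered at a nearest point of $Z$. Let $P_D$ be the monic polynomial, of degree $m_D$, whose zeros are those assigned to $D$.

If $\nu$ and $\nu'$ are assigned to distinct discs $D$ and $E$, then $|\nu-\nu'|=\tau_{DE}$. This is clear for disjoint discs. If $E\subsetneq D$, it follows from $|\nu-c_E|=\rho_D>|\nu'-c_E|$.

By the Chinese remainder theorem, $\mathcal L=\sum_D\mathcal L_D$, where $\mathcal L_D$ vanishes on the multiples of $P_D$. In monomial bases, the determinant of the isomorphism $K[\lambda]/(r_k)\to\bigoplus_DK[\lambda]/(P_D)$ is, up to sign, the product of the pairwise resultants of the $P_D$. Therefore

$$|\Delta|=\prod_D|\Delta_D|\prod_{\{D,E\}}\tau_{DE}^{\,2m_Dm_E}. \tag{3.12}$$

In particular Lemma 3.2 applies to each $\mathcal L_D$. Run the greedy ordering, and put $F_l=\prod_Df_{D,e_D}$, with the counters taken just before the pick at time $l$. This polynomial is monic of degree $l$. Since $\|f_{E,e}\|_D\le\tau_{DE}^e$, relation (3.1) bounds $|(\partial_j\mathcal L_D)(F_l)|$ by the score (3.6). Thus $|(\partial_j\mathcal L)(F_l)|\le B_l$.

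By (3.11), (3.7), (3.3), and (3.12), we obtain

$$|\sigma|^{2k}|\Delta|^2\prod_\nu|\nu|^2\le|\Delta|^2\prod_\nu\rho_\nu\max\{1,\rho_\nu\}.$$

Since $\max\{1,\rho_\nu\}=\max\{1,|\nu|\}$, this is (3.9). $\square$

To return to the real numbers we need two standard facts [4, Chapter 2]. The Puiseux series over a real closed field form a real closed field. A first-order statement about ordered fields, with parameters in a real closed field, has the same truth value in every real closed extension.

For a polynomial $r=\sum c_j\lambda^j$ over an ordered field, write $\hat r=\sum|c_j|\lambda^j$.

**Theorem 3.5.** *For all $k,n\ge1$ and $\gamma>1$ there exists $c>0$ with the following property. Let $0<\sigma<1$, and let $\lambda_1,\dots,\lambda_n>0$ satisfy $\lambda_{i+1}\ge\gamma\lambda_i$. Then for every two-term method there are errors $\xi_1,\dots,\xi_k\in[0,1]$ such that*

$$\prod_{i=1}^n|r_k(\lambda_i)|\ge c\,\sigma^{2k}\prod_{i=1}^{n-1}\hat r_k(\lambda_i). \tag{3.13}$$

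*Proof.* By scaling, take $\lambda_n=1$. If the theorem is false, the statement

$$\forall c>0\ \ \exists\sigma,\lambda_1,\dots,\lambda_n\ \ \exists(\mu_1,\beta_1,\bar\alpha_1)\ \forall\xi_1\ \cdots\ \exists(\mu_k,\beta_k,\bar\alpha_k)\ \forall\xi_k:\ \text{(3.13) fails} \tag{3.14}$$

holds over the reals, with the variables in the ranges given above.

Let $R_0=R$. Let $R_j$ be the real closure of $R_{j-1}(\xi_j)$, where $\xi_j$ is an indeterminate ordered so that $0<\xi_j<1$. Let $K_j$ be the field of Puiseux series over $R_j$ in a positive infinitesimal $T$. Then $K=K_k(\sqrt{-1})$ is algebraically closed, and we put $|y|_K=2^{-\operatorname{ord}_Ty}$.

The derivation $\partial/\partial\xi_j$ extends to the algebraic extension $R_k(\sqrt{-1})$ of $R(\xi_1,\dots,\xi_k)$. Acting on the coefficients of a series, it gives a derivation $\partial_j$ of $K$. This derivation vanishes on $K_{j-1}$ and satisfies $|\partial_jy|_K\le|y|_K$.

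Apply (3.14) in $K_0$ with $c=T$. We obtain $\sigma,\lambda_i,\mu_1,\beta_1,\bar\alpha_1\in K_0$. The rest of the statement also holds in $K_1$, where we substitute the indeterminate $\xi_1$ and obtain the next triple. Continuing in this way, we find $(\mu_j,\beta_j,\bar\alpha_j)\in K_{j-1}^3$ for which (3.13) fails in $K_k$.

The failure is a strict inequality. It therefore persists when each zero among the $\mu_j,\beta_j,\bar\alpha_j$ is replaced by a sufficiently high power of $T$. We may then divide $p_j$ by $\mu_j$. This reduces (2.2) to the case $\mu_j=1$, leaves $r_j$ unchanged, and keeps $\beta_j,\bar\alpha_j$ in $K_{j-1}$.

We have $|\sigma|_K\le1$, and the constant term of $1-\sigma\xi_j$ is nonzero because $\xi_j$ is transcendental over $R$. So $|\partial_j\alpha_j|_K=|\sigma\alpha_j|_K$, and Assumption 3.1 holds with $Z=\{0,\lambda_1,\dots,\lambda_n\}$.

The separation hypothesis gives $|\lambda_l-\lambda_i|_K=|\lambda_l|_K$ for $l>i$. Hence a zero $\nu$ satisfies $|\nu-\lambda_i|_K<|\nu|_K$ for at most one $i$, and

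$$\prod_{i=1}^n|1-\lambda_i/\nu|_K=\frac{\rho_\nu}{|\nu|_K}\prod_{i=1}^n\max\{1,|\lambda_i/\nu|_K\}. \tag{3.15}$$

By the multiplicativity of the Gauss norm, $|\hat r_k(\lambda_i)|_K=\prod_\nu\max\{1,|\lambda_i/\nu|_K\}$. Multiplying (3.15) over $\nu$, and using $\lambda_n=1$ and (3.9), we get

$$\Big|\prod_{i=1}^nr_k(\lambda_i)\Big|_K\ge\Big|\sigma^{2k}\prod_{i=1}^{n-1}\hat r_k(\lambda_i)\Big|_K>0.$$

But the failure of (3.13) with $c=T$ makes the first quantity at most half the second. This is a contradiction. $\square$

Since $\hat r_k(\lambda_i)\ge1$, we immediately have the following result for each individual problem.

**Corollary 3.6.** *Suppose that $g_1$ has nonzero components for $n$ distinct eigenvalues of $H$. For each $k$ there exists $c>0$, depending only on $f$, $x_1$, and $k$, such that for every $\sigma\in(0,1)$ and every two-term method, some errors $\xi_j\in[0,1]$ give $e_k\ge c\,\sigma^{2k/n}$.*

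The factors $\hat r_k(\lambda_i)$ are what produce the dependence on the condition number.

**Theorem 3.7.** *Let $n\ge3$. There exist $\kappa_0(n)$ and constants $c(k,n)>0$ such that, if $\kappa\ge\kappa_0(n)$, $0<\varepsilon\le1/(2\sqrt n)$, $0<\sigma<1$, and $N(n,\kappa,\varepsilon,\sigma)\le k$, then*

$$\varepsilon^n\ge c(k,n)\,\sigma^{2k}\kappa^{n(n-2)/4}. \tag{3.16}$$

*Moreover, fix $u,v>0$ and put $\varepsilon=\sigma^u$, $\kappa=\sigma^{-v}$. Then for all sufficiently small $\sigma$, relation (1.4) holds and*

$$N\le N_W\le nu+n(n-1)v+n+1. \tag{3.17}$$

*Proof.* Let $l=\lfloor(n-1)/2\rfloor$, and let $\ell_1,\dots,\ell_l$ be the Lagrange polynomials for the nodes $1,\gamma,\dots,\gamma^{l-1}$. As $\gamma\to\infty$, we have $\ell_1(0)\to1$ and $\ell_i(0)\to0$ for $i>1$. Fix $\gamma>1$ with $\sum_i|\ell_i(0)|\le3/2$.

For $\kappa\ge\kappa_0=\gamma^{n-1}$, take the eigenvalues

$$\lambda_i=\gamma^{i-1}\quad(i\le l),\qquad\lambda_i=\kappa\gamma^{i-n}\quad(i>l),$$

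and choose $x_1$ so that $e_k^2=\frac1n\sum_ir_k(\lambda_i)^2$. Apply Theorem 3.5 to a method that guarantees $e_k\le\varepsilon$. Then $|r_k(\lambda_i)|\le1/2$ for all $i$, and $\prod_i|r_k(\lambda_i)|\le\varepsilon^n$ by the arithmetic–geometric mean inequality.

Write $r_k=\sum c_j\lambda^j$. Since $r_k(0)=1$ and interpolation is exact for degrees below $l$,

$$\frac14\le\Big|r_k(0)-\sum_{i\le l}\ell_i(0)r_k(\lambda_i)\Big|\le\frac32\gamma^{lk}\sum_{j\ge l}|c_j|.$$

Hence $\hat r_k(\lambda_i)\ge c'\kappa^l$ for $i>l$, where $c'>0$ depends only on $k$ and $n$. There are $n-l-1$ such factors in (3.13), and $l(n-l-1)\ge n(n-2)/4$. This proves (3.16).

Now let $k$ be the largest integer below $nu/2+n(n-2)v/8$. If $k=0$, then $N>k$ because $\varepsilon<1$. Otherwise (3.16) is false for small $\sigma$, and again $N>k$. This is the lower bound in (1.4). The upper bounds follow from (2.5) and (2.7). $\square$

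Relation (3.16) holds for every tolerance, including the value $\sigma=0.1$ used in [9]. Thus for fixed $\sigma$ and $\varepsilon\le1/(2\sqrt n)$, no two-term method has an iteration bound depending on $n$ alone, even when $n=3$. To reach such an accuracy in $n$ iterations, the line search must satisfy

$$\sigma\le C(n)\,\kappa^{-(n-2)/8},$$

whichever conjugacy condition is used.

## 4. An Example for the Strong Wolfe Line Search

The method of Theorem 2.2 does not aim at one-dimensional minimizers. The following example shows that the coefficient $2/n$ in Corollary 3.6 cannot be lowered for line search methods either.

**Theorem 4.1.** *For each even $n\ge6$ there exist $f$ and $x_1$ as in Corollary 3.6 with the following property. For every integer $s\ge1$ and $k=(2s+7)n$, some line search method guarantees $e_k=O(\sigma^{2k/n-14})$ as $\sigma\to0$.*

*Proof.* Let the eigenvalues be $1$, $3$, and $(n-2)/2$ distinct pairs $\{a,4-a\}$ with $a\ne2$ close to $2$. We call the members of these pairs the inner eigenvalues. Let $\Pi$ be the invariant plane of the eigenvalues $1$ and $3$. Put $\theta(g)=g^THg/g^Tg$, so that an exact steepest descent step has step-length $1/\theta(g)$.

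We need three facts about exact line searches from a gradient $g\in\Pi$ with $1<\theta(g)<3$.

(a) A steepest descent step changes $\theta$ to $4-\theta$, since the new gradient is orthogonal to the old one. This is the familiar zigzag [1].

(b) Two iterations, the first a restart, can produce a nonzero gradient with any prescribed $\theta\in(1,3)$. Indeed, after the first step every direction in $\Pi$ is available, and the next gradient is normal to the direction chosen. Two directions give the prescribed value, and at most one of them leads to $x^*$.

(c) Let $a\ne b$ be inner eigenvalues. From a suitable value of $\theta$, a restart followed by one iteration (1.2) ends with the quotient $a$, and its polynomials satisfy $r_2(b)=0\ne p_2(b)$.

To prove (c), let $\Theta(\theta,\beta)$ be the final quotient and let $\alpha$ be the second step-length. Then

$$r_2(b)=(1-b/\theta)(1-\alpha b)-\alpha\beta b,\qquad\Theta(\theta,0)=\theta.$$

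At $b=\theta=2$ and $\beta=0$, we have $\alpha=1/2$, $r_2(b)=0$, $\partial r_2(b)/\partial\theta=0$, and $\partial r_2(b)/\partial\beta=-1$. The implicit function theorem therefore solves $r_2(b)=0$, $\Theta=a$ for $a,b$ close to $2$. If also $p_2(b)=0$, then (2.2) gives $\theta=b$ and $\beta=0$, so $a=b$. This proves (c).

We next construct a reference run with exact line searches. Start from some $g^0\in\Pi$ with $\theta(g^0)=2$. For each inner eigenvalue in turn, use (b) to make $\theta$ equal to it, and take a steepest descent step.

Now replace $g^0$ by a nearby $g_1$ with no zero component. In (b) the resulting quotient is locally strictly monotone in the direction. By the intermediate value theorem, the directions can thus be readjusted so that each inner eigenvalue is still met exactly. Each of these steepest descent steps then removes one inner component. After $3(n-2)$ iterations the gradient lies in $\Pi$, with $1<\theta<3$.

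Order the inner pairs cyclically. The reference run continues with one stage for each inner eigenvalue $b$. Let $\{a,4-a\}$ be the pair following that of $b$. The stage consists of (b), (c), and $2s$ steepest descent steps, whose quotients $\theta_j$ alternate between $a$ and $4-a$.

The actual method uses the coefficients $\mu_j,\beta_j$ of the reference run, except in these $2s$ steps. There, counting the polynomials from the restart in (c), it takes

$$\beta_j=(\theta_j/b-1)\,r_{j-1}(b)/p_{j-1}(b), \tag{4.1}$$

with $\beta_j=0$ if $r_{j-1}(b)=0$. By (2.2), this gives

$$p_j(b)=(\theta_j/b)r_{j-1}(b),\qquad r_j(b)=(1-\alpha_j\theta_j)r_{j-1}(b). \tag{4.2}$$

The reference directions are nonzero, so the actual run stays within $O(\sigma)$ of the reference run as long as the numbers (4.1) are $O(\sigma)$. The first of them in each stage is $O(\sigma)$ by (c). The others are $O(\sigma)$ by induction, using (4.2) and $\alpha_j\theta_j=1+O(\sigma)$. Hence the stage multiplies the component at $b$ by $O(\sigma^{2s})$.

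Let $\lambda\in\{a,4-a\}$, and consider a step with $\theta_j=\lambda$. Put $m=\max\{|r_{j-1}(\lambda)|,|p_{j-1}(\lambda)|\}$. By (2.2), $r_j(\lambda)=O(\sigma m)$ and $p_j(\lambda)=O(m)$. After one more step of the stage, both values are $O(\sigma m)$. Hence the stage multiplies the component at $\lambda$ by $O(\sigma^s)$. The other components are multiplied by bounded factors.

Each pair serves as $\{a,4-a\}$ in two stages, so all inner components end up $O(\sigma^{4s})$. Finally, restart once and use (2.4) with the eigenvalues $1$ and $3$. The resulting line contains a point with error $O(\sigma^{4s})$, so $4s$ searches along it reach this accuracy. The total number of iterations is

$$3(n-2)+(n-2)(2s+4)+1+4s\le k,$$

and $4s=2k/n-14$. $\square$

We close with the limits of these results. The methods of Theorems 2.2 and 4.1 use the eigenvalues. They serve to show sharpness and are not proposed for computation. For line search methods the exact worst-case coefficients lie between those of (1.4) and (3.17), and we have not determined them. Finally, the constant in Theorem 3.5 depends on $k$, so we do not claim a lower bound on the R-linear rate as $k\to\infty$ with $\sigma$ fixed.
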